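\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\st}{\triangleright}
\newcommand{\en}{\triangleleft}
\newcommand{\idle}{\mathsf{i}}
\newcommand{\guard}{\mathsf{g}}
\newcommand{\probe}{\mathsf{p}}

\begin{document}

\title{The Exact Hamming Distortion of a Trellis Coded Quantizer
Can Have Exponentially Many Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a positive integer rate and a memoryless source with positive rational
probabilities on at least two letters. A labelled de Bruijn graph with $N$
vertices defines a trellis coded quantizer whose asymptotic Hamming distortion
is a rational number. We show that, in the worst case over labellings, the
denominator of this number has $2^{\Theta(N)}$ digits. No exact method can
therefore avoid the exponential size of the Markov chain of Viterbi metrics. We
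also show that it is PSPACE-complete to decide whether changing one given label
lowers the distortion. Both lower bounds hold among quantizers whose distortion
is within any fixed $\epsilon>0$ of the distortion-rate function. The
labellings are not required to be linear.
\end{abstract}

\section{Introduction}

Let $A$ be a finite alphabet with at least two letters, and let
$X_1,X_2,\dots$ be independent $A$-valued random variables with common
distribution $p$. We assume that every $p(x)$ is a positive multiple of $1/Q$,
where $Q$ is a positive integer. Let $R$ be a positive integer and put $b=2^R$.
The source and $R$ are fixed, and all constants may depend on them.

Let $G$ be a strongly connected aperiodic finite graph with edge labels in $A$.
A {\it word of $G$} is the label sequence of a finite path. For $x\in A^n$, let
$d_G(x)$ be the least Hamming distance from $x$ to a word of $G$ of length $n$.
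The quantizer defined by $G$ has distortion
\[
D(G)=\lim_{n\to\infty}n^{-1}E\,d_G(X_1\cdots X_n).
\]
If $b$ edges leave each vertex, then $D(G)\ge D(R)$, where $D(R)$ is the
distortion-rate function. Our main concern is the {\it de Bruijn graph of
memory $m$}. Its $N=b^m$ vertices are the $m$-tuples over $F=GF(b)$, and an
edge leads from $(v_1,\dots,v_m)$ to $(v_2,\dots,v_m,z)$ for each $z\in F$.

Kieffer and Liao \cite{KL} express $D(G)$ in closed form by means of a Markov
chain on the set ${\cal S}_G$ of reduced Viterbi metric vectors. Their bound on
these vectors allows $(m+1)^N$ states for a de Bruijn graph. In their
eight-vertex example, however, there are $107$ states, symmetry merges these
into $16$, and the answer is the short fraction $452/1809$. They propose looking
for quantizers with $D(G)\approx D(R)$ by studying how the exact value changes
with $G$.

We ask how far this method can be improved. Is there always a much smaller
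chain, or some other short route to $D(G)$, at least for good quantizers? For
labelled de Bruijn graphs with $N$ vertices we prove the following.
\begin{description}
\item[(i)] The chain has at most $5^N$ states, and the denominator of $D(G)$
has $O(5^N)$ digits.
\item[(ii)] For all large $m$, some labelling makes the denominator at least
$2^{2^{cN}}$, where $c>0$ is a constant. Changing one of its labels lowers
$D(G)$ by a positive amount smaller than $2^{-2^{cN}}$.
\item[(iii)] Deciding whether a given change of one label lowers $D(G)$ is
PSPACE-complete. For each fixed $\gamma>0$, computing $D(G)$ to within
$2^{-N^\gamma}$ is NP-hard.
\end{description}
For every fixed $\epsilon>0$, the graphs in (ii) and (iii) can be taken with
$D(G)\le D(R)+\epsilon$; the constant $c$ then depends on $\epsilon$. The
setting of the example in \cite{KL}, with $R=1$ and four equiprobable letters,
is included. The lower bounds are for the worst case over all labellings. We do
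not claim them for linear or for typical labellings.

We relate these results to earlier work. Best et al.\ \cite{Best} used the
chain of metrics to find exact distortions and error probabilities of
convolutional codes. With the bitwise metric, Bocharova et al.\ \cite{Boch}
found $5$, $31$, $433$ and $188687$ states for codes with $2$, $4$, $8$ and
$16$ vertices. When the source word is a word of $G$, the zeros of the metric
vector form the state of the subset construction, and Sutner \cite{Sut} showed
that this construction can be exponentially large for strongly connected
automata. A large chain does not imply a long answer, though, since states may
merge and factors may cancel. We know of no earlier lower bound on the length of
$D(G)$ itself.

Two hardness results are close to (iii). Deciding whether a labelled graph
generates all words is PSPACE-complete \cite{KRS}, but a quantizer with $b<|A|$
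never generates all words. Approximating the Lyapunov exponent of general
max-plus matrices is NP-hard \cite{BGT}, but there the matrices need not come
from Hamming distances on a prescribed graph.

We borrow from Meyer and Stockmeyer \cite{MS} the idea of an automaton that
guesses an error in a written-out computation. Our task is to fit such an
automaton into a de Bruijn graph, where no edge can be added or removed, while
losing only a constant factor in size and $\epsilon$ in distortion. We must also
bound its effect on $D(G)$ from both sides.

\section{The Upper Bound}

Let $G$ be a labelled de Bruijn graph of memory $m$. Any vertex can be reached
from any other in exactly $m$ steps, so
\begin{equation}
d_G(x)+d_G(x')\le d_G(xx')\le d_G(x)+d_G(x')+m .
\label{glue}
\end{equation}
Taking expectations and applying Fekete's lemma to each inequality gives
\begin{equation}
nD(G)-m\le E\,d_G(X_1\cdots X_n)\le nD(G).
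\label{mean}
\end{equation}
The {\it metric} of a vertex $v$ for a source word $x$ is the least distance
from $x$ to the labels of a path ending at $v$. Subtracting $d_G(x)$ from all
metrics gives the {\it reduced vector} of $x$. As in \cite{KL}, ${\cal S}_G$ is
the set of reduced vectors of all words, including the empty word.

\begin{lemma}
For a labelled de Bruijn graph with $N$ vertices, $|{\cal S}_G|\le5^N$.
\label{states}
\end{lemma}

{\it Proof.} Two vertices that agree in their first $m-j$ coordinates are
reached in $j$ steps from the same vertices. Their metrics therefore differ by
at most $j$. (For words shorter than $j$, all metrics lie in $[0,j]$.)

For $v\ne0$, obtain $v^-$ by setting the last nonzero coordinate of $v$ to
zero. For $(b-1)b^{m-j}$ vertices $v$ this is coordinate $m-j+1$, and then
$|s(v)-s(v^-)|\le j$ for all $s\in{\cal S}_G$. These differences determine $s$,
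because $\min s=0$. The weights $a_j=(b-1)b^{-j}$, $j\ge1$, sum to $1$. The
inequality of arithmetic and geometric means now gives
\[
|{\cal S}_G|^{1/N}\le\prod_{j\ge1}(2j+1)^{a_j}
\le\sum_{j\ge1}a_j(2j+1)=\frac{2b}{b-1}+1\le5. \qquad\Box
\]

A {\it Markov formula of size $S$} for a number $D$ consists of an $S\times S$
stochastic matrix $P$ and a vector $\rho\in[0,1]^S$, with all entries multiples
of $1/Q$, such that
\[
D=\lim_{n\to\infty}n^{-1}\sum_{i<n}(P^i\rho)_1 .
\]
The Viterbi recursion determines, from the reduced vector of $x$ and the next
letter, both the next reduced vector and the increase of $d_G$, which is $0$ or
$1$. This gives the Markov formula of \cite{KL} for $D(G)$. Its size is
$|{\cal S}_G|$, its first state is the zero vector, and $\rho$ is the
probability of an increase. The merged chain in the example of \cite{KL} is a
Markov formula of size $16$.

\begin{lemma}
A number with a Markov formula of size $S$ is rational, with denominator at most
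$Q(2Q+1)^S$.
\label{denom}
\end{lemma}

{\it Proof.} Let $\Delta(u)$ be the determinant of $uI+Q(I-P)$, and let
$\Delta_1(u)$ be the determinant obtained when its first column is replaced by
$Q\rho$. Both are integer polynomials. A Ces\`aro limit is also an Abel limit,
so Cramer's rule gives
\begin{equation}
D=\lim_{u\downarrow0}u\bigl[(uI+Q(I-P))^{-1}\rho\bigr]_1
=\lim_{u\downarrow0}\frac{u\Delta_1(u)}{Q\Delta(u)} .
\label{cramer}
\end{equation}
The denominator of $D$ thus divides $Q$ times the lowest nonzero coefficient of
$\Delta$. In each row of $uI+Q(I-P)$, the absolute values of the coefficients
sum to at most $2Q+1$. Hence no coefficient of $\Delta$ exceeds $(2Q+1)^S$ in
absolute value. $\Box$

\begin{theorem}
For a labelled de Bruijn graph with $N$ vertices, $D(G)$ is rational with
denominator at most $Q(2Q+1)^{5^N}$. Given the tables of labels, one can compare
$D(G)$ with $D(G')$, or with a fixed rational number, in polynomial space.
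\label{upper}
\end{theorem}

{\it Proof.} The first statement follows from the two lemmas. For the second,
extend the chain to all of $\{0,\dots,m\}^N$ by reducing each vector and then
truncating its components at $m$. This does not affect the chain started at
zero, and the entries of $P$ and $\rho$ are computable in polynomial time.
Determinants of matrices over $\mathbb{Z}[u]$ are computable in space
polylogarithmic in the size of the matrix \cite{BCP}, and integer products and
comparisons need only logarithmic space. We apply these algorithms to
(\ref{cramer}), recomputing input bits when they are needed. The matrices have
size $(m+1)^N$, so the space used is polynomial in $N$. $\Box$

\section{The Method}

Let $\Sigma$ be a finite set containing two distinct symbols $\st$ and $\en$. A
{\it puzzle of width $w$} is a set
$\Phi\subseteq\Sigma\times\Sigma\times\{1,\dots,w\}$. A {\it solution of length
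$l$} is a string $s_0s_1\cdots s_l$ over $\Sigma$ such that $s_0=\st$,
$s_l=\en$, neither symbol occurs elsewhere, and no triple $(s_i,s_{i+j},j)$
belongs to $\Phi$. Let $\ell=\ell(\Phi)$ be the least length of a solution,
with $\ell=\infty$ if there is none.

Fix $\Sigma$ and $\epsilon>0$. We first build a good quantizer $G_0$ of
constant size. From a puzzle we then build a larger quantizer $G$ whose words
are words of $G_0$. Some words of $G_0$ will be missing from $G$ exactly when
the puzzle has a solution, and all missing words will be longer than $\ell$.

\medskip
{\it The graph $G_0$.} Call two letters of $A$ by the names $0$ and $1$. The
distortion-rate function is convex, is positive at rate zero, and vanishes at
large rates. Hence $D(R)<D(0)\le1-p(1)$, and
\[
\eta=1-p(1)-D(R)>0 .
\]
We may assume $\epsilon\le\eta/4$.

Let $h\ge8/\eta$ be a large power of $2$, and put $r=h^2$. A word of length $r$
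over $A$ or over $F$ is {\it framed} if it has $0$ in positions $2,\dots,h+1$
and $1$ in positions $h+2$ and $2h,3h,\dots,r$. The other $r-2h$ positions are
free. This is a prefix synchronization pattern in the manner of Gilbert
\cite{Gil}.

Put $\Lambda=\Sigma\cup\{\flat_0,\flat_1,\diamond\}$. We call $\flat_0$ and
$\flat_1$ {\it pads}. Identify the elements of $\Lambda$ with distinct framed
words over $A$ that have $1$ in position $1$ and in all positions from $2h$ on.
These are the {\it marked} words. For any word $y$, let $y^\circ$ be $y$ with
its first letter replaced by $0$. Then $y^\circ$ is never marked.

By the source coding theorem and the continuity of the distortion-rate function,
there is $R'<R$ such that, for all large $r$, some block code with at most
$2^{rR'}$ words of length $r$ has distortion at most $D(R)+\epsilon/2$ per
letter. Overwrite $2h$ positions to make its words framed. Then add the marked
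words $y$ and their variants $y^\circ$. For large $h$ the resulting code
${\cal C}$ has distortion at most $D(R)+\epsilon$, and
$|{\cal C}|\le b^{(h-1)(h-2)}$.

We use $|\Sigma|+4$ {\it modes}: two {\it idle} modes $\idle_0,\idle_1$, a {\it
guard} $\guard$, and a {\it probe} $\probe_s$ for each
$s\in\Sigma\cup\{*\}$. For each mode $q$ and each $y\in{\cal C}$, define a
framed word $c(q,y)\in F^r$ as follows. Its first letter is $0$. Positions
$h+3,\dots,2h-1$ hold a name of $q$. The $(h-1)(h-2)$ free positions after $2h$
hold a name of $y$. Distinct objects have distinct names. We now fix $h$ large
enough for all these choices.

A {\it slot} of a two-sided sequence $z=(z_t)$ over $F$ is an occurrence in $z$
of some $c(q,y)$. It has {\it mode} $q$ and {\it word} $y$, and it is {\it
marked} if $y$ is marked. Two slots are {\it adjacent} if one begins immediately
after the other ends.

Slots cannot overlap. Indeed, if one began at position $i\in\{2,\dots,r\}$ of
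another, then positions $i,\dots,\min(i+h,r)$ of the latter would all hold $0$,
whereas one of them is required to hold $1$. Consequently, replacing a slot by
any $c(q',y')$ neither creates nor destroys any other slot.

Define the {\it output} of $z$ as follows. A slot with word $y$ that ends at
time $t$ emits $y$ at times $t,\dots,t+r-1$. At all other times the output is
$1$. The output at time $t$ depends only on $z_{t-2r+1},\dots,z_t$, so this rule
labels the de Bruijn graph of memory $2r-1$. Call the result $G_0$, and write
$d_0$ for $d_{G_0}$. Every concatenation of words of ${\cal C}$ is a word of
$G_0$. Therefore
\begin{equation}
\delta=D(G_0)\le D(R)+\epsilon .
\label{delta}
\end{equation}
By Theorem \ref{upper}, $\delta$ is rational. The output does not depend on the
modes, which leaves them free to carry a computation.

\medskip
{\it The register.} Let $m$ be large, and put
\[
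\mu=m-2r+1,\qquad \nu=R\mu,\qquad K=GF(2^\nu),\qquad
M=2^\nu-1=b^{1-2r}N-1 .
\]
Let $B$ be the least power of $2$ with $B\ge\nu+2$. For large $m$ we have
\begin{equation}
\mu\ge r,\qquad 16/\eta\le B\le M,\qquad
\tfrac12\log_2N\le B\le4\log_2N .
\label{sizes}
\end{equation}
Let $\alpha$ be a primitive element of $K$. Since $r$ is a power of $2$ and $M$
is odd, $\beta=\alpha^r$ is primitive too.

The graph on $K$ with edges $\sigma\to\alpha\sigma+z$, $z\in F$, is the de
Bruijn graph of memory $\mu$. To see this, let $\lambda:K\to F$ be $F$-linear,
with $\lambda(\alpha^i)=0$ for $0\le i<\mu-1$ and $\lambda(\alpha^{\mu-1})=1$.
The map
\[
\sigma\mapsto
(\lambda(\sigma),\lambda(\alpha\sigma),\dots,\lambda(\alpha^{\mu-1}\sigma))
\]
is a bijection onto $F^\mu$, and it sends $\alpha\sigma+z$ to
$(\lambda(\alpha\sigma),\dots,\lambda(\alpha^{\mu-1}\sigma),
\lambda(\alpha^\mu\sigma)+z)$.

Edges of the de Bruijn graph of memory $m$ are paths of length $2r$ in the graph
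of memory $\mu$. We may thus describe a two-sided path in the graph of memory
$m$ by sequences satisfying $\sigma_t=\alpha\sigma_{t-1}+z_t$. Its edge at time
$t$ is
\begin{equation}
(\sigma_{t-r};\,z_{t-2r+1},\dots,z_t),
\label{edge}
\end{equation}
and these tuples are in one-to-one correspondence with the edges.

The {\it register} of a slot ending at time $t$ is $\sigma_{t-r}$, the value
just before the slot begins. Passing through the slot $c(q,y)$ changes this
value by the rule
\begin{equation}
\sigma\mapsto\beta\sigma+\varphi(q)+\psi(y).
\label{step}
\end{equation}
Here $\varphi(q)$ and $\psi(y)$ are the parts of $\sum_i c(q,y)_i\alpha^{r-i}$
with $i\le2h$ and with $i>2h$, respectively. Both $\varphi$ and $\psi$ are
injective, because $1,\alpha,\dots,\alpha^{r-1}$ are independent over $F$. We
need three consequences of (\ref{step}).

\begin{description}
\item[(a)] {\it Steering.} Let $\kappa,\theta\in K$ with $\theta\ne0$. Given
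$\sigma$ and $\sigma'$, exactly one sequence $(e_1,\dots,e_\nu)\in\{0,1\}^\nu$
takes $\sigma$ to $\sigma'$ through the steps
$\sigma\mapsto\beta\sigma+\kappa+e_i\theta$. This is because
$1,\beta,\dots,\beta^{\nu-1}$ is a basis of $K$ over $GF(2)$. In particular, in
any fixed mode, a suitable string of $\nu$ pads takes any value to any other.

\item[(b)] {\it Resetting.} Take $\kappa=\varphi(\idle_0)+\psi(\diamond)$,
$\theta=\varphi(\idle_1)-\varphi(\idle_0)$ and $\bar\sigma=\kappa/(1-\beta)$.
Let $e(\sigma)$ be the first term of the sequence that takes $\sigma$ to
$\bar\sigma$. Consider $\nu$ adjacent slots with word $\diamond$, each having
mode $\idle_{e(\sigma)}$, where $\sigma$ is its own register. They take every
value to $\bar\sigma$. Indeed, $\bar\sigma$ is fixed by a step with $e_i=0$, so
each slot changes the sequence belonging to the current value from
$(e_1,\dots,e_\nu)$ to $(e_2,\dots,e_\nu,0)$. Only $\bar\sigma$ has the zero
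sequence.

\item[(c)] {\it Timing.} Let $q$ be a probe. Starting from register $0$, pass
through $d$ adjacent slots, once with all modes equal to $\guard$ and once with
the same words and all modes equal to $q$. Whatever the words are, the second
result minus the first is
\[
(\varphi(q)-\varphi(\guard))\,\frac{\beta^d-1}{\beta-1}.
\]
Let $\tau_q(j)$ be this quantity for $d=jB$. The difference equals $\tau_q(j)$
if and only if $d\equiv jB\pmod M$. Since $B$ is coprime to $M$, the values
$\tau_q(1),\dots,\tau_q(M)$ are distinct.
\end{description}

\medskip
{\it The graphs $G^+$ and $G$.} Let $\Phi$ be a puzzle of width $w\le M$. The
{\it incoming mode} of a slot is the mode of the adjacent slot before it, or
$\idle_0$ if there is no such slot. Every unmarked slot is {\it legal}. A marked
slot with incoming mode $q$, register $\sigma$, word $y$ and mode $q'$ is legal
in exactly the following cases.

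\begin{description}
\item[$q$ is idle.] If $y=\diamond$, then $q'=\idle_{e(\sigma)}$. If $y=\st$ and
$\sigma=0$, then $q'\in\{\guard,\probe_y,\probe_*\}$. Otherwise $q'=\idle_0$.

\item[$q=\guard$.] If $y$ is a pad, then $q'=\guard$. If
$y\in\Sigma\setminus\{\st,\en\}$ and $\sigma=0$, then
$q'\in\{\guard,\probe_y,\probe_*\}$. Otherwise $q'=\idle_0$.

\item[$q=\probe_*$.] If $y$ is a pad, then $q'=q$. If $y\in\Sigma$ and
$\sigma\ne\tau_q(1)$, then $q'=\idle_0$. Otherwise no mode is legal.

\item[$q=\probe_s$, $s\in\Sigma$.] If $y$ is a pad, then $q'=q$. If
$y\in\Sigma$ and $\sigma=\tau_q(j)$ with $1\le j\le w$, then $q'=q$ is legal
when $j<w$, and $q'=\idle_0$ is legal when $(s,y,j)\in\Phi$. Nothing else is
legal.
\end{description}

Informally, the guard follows a proposed solution whose symbols are separated by
pads. It returns to idle if the pads fail to bring its register back to $0$.
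When they do not fail, (c) lets a probe read the elapsed time from its own
register. A probe can return to idle at a marked slot only by exhibiting a wrong
spacing or a forbidden triple.

Label the de Bruijn graph of memory $m$ by the output rule of $G_0$, except that
an illegal slot with word $y$ emits $y^\circ$. This affects only the label at
the time $t$ at which the slot ends, and legality is determined by the edge
(\ref{edge}) at that time. Hence the labelling is well defined. Call it $G^+$.

Obtain $G$ by declaring one more case illegal, namely the edge
\[
\bigl(0;\ c(\guard,\flat_0)\,c(\idle_0,\en)\bigr),
\]
which we call the {\it trap}. Its label is $1$ in $G^+$ and $0$ in $G$. All other
labels agree.

\begin{lemma}
The graphs $G^+$ and $G_0$ have the same words, and every word of $G$ is a word
of $G_0$. If $z$ has finitely many nonzero terms and no run of $\ell B$ adjacent
marked slots, then the output of $z$ in $G_0$ is the label sequence of a path in
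$G$. (The last condition on $z$ is vacuous when $\ell=\infty$.)
\label{cover}
\end{lemma}

{\it Proof.} Given a path in $G$ or $G^+$, replace each illegal slot $c(q,y)$ by
$c(q,y^\circ)$. The resulting sequence has the same output in $G_0$. So all
words of $G$ and $G^+$ are words of $G_0$.

Now let $z$ be as stated. Choose any value for the register of its first slot.
We keep the positions and words of the slots, and reassign their modes from left
to right so that every slot is legal in $G$. We proceed in rounds. At the start
of a round, all assigned slots are legal, and the first unassigned slot has an
idle incoming mode.

Unless that slot has word $\st$ and register $0$, some idle mode is legal for
it. We assign this mode and the round ends.

In the remaining case, assign the mode $\guard$. Continue to assign $\guard$ as
long as the next slot is adjacent, marked, and legal with mode $\guard$. If the
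slots run out, we are done. If the next slot is not adjacent, its incoming mode
is $\idle_0$ and the round ends. If it is adjacent and $\idle_0$ is legal for
it, assign $\idle_0$ and end the round. By the rule for the guard, the only
other possibility is that assigning $\idle_0$ would use the trap.

In this last case the slots of the round, including the one at the trap, form an
adjacent marked run. Its words are symbols $s_0=\st,s_1,\dots,s_l=\en$ of
$\Sigma$, at slot numbers $t_0<\dots<t_l$, with only pads in between. The
symbols $s_1,\dots,s_{l-1}$ differ from $\st$ and $\en$, and each slot $t_i$ has
register $0$.

Suppose that $t_{i+1}-t_i\not\equiv B\pmod M$ for some $i$. Give mode $\probe_*$
to slots $t_i,\dots,t_{i+1}-1$. By (c), slot $t_{i+1}$ now has a register
different from $\tau_{\probe_*}(1)$, so we may give it mode $\idle_0$. All these
slots are legal. Discard any later assignments and end the round.

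Suppose instead that all the spacings are congruent to $B$, and that
$(s_i,s_{i+j},j)\in\Phi$ for some $i$ and $j$. Give mode $q=\probe_{s_i}$ to
slots $t_i,\dots,t_{i+j}-1$, and mode $\idle_0$ to slot $t_{i+j}$. By (c), slot
$t_{i+j'}$ has register $\tau_q(j')$ for $1\le j'\le j$, so all these slots are
legal. Again discard later assignments and end the round.

If neither supposition holds, then $s_0\cdots s_l$ is a solution, so
$l\ge\ell$. Each spacing is at least $B$, because $B\le M$. The run then has
more than $\ell B$ slots, contrary to hypothesis.

Every round assigns at least one more slot, so the procedure finishes. In $G^+$
there is no trap, and the procedure succeeds for every $z$ with finitely many
nonzero terms. Every word of $G_0$ occurs in the output of such a $z$, and hence
is a word of $G^+$. $\Box$

\begin{lemma}
If $\ell<\infty$, some concatenation $W$ of at most $3\ell B$ marked words is
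not a word of $G$.
\label{missing}
\end{lemma}

{\it Proof.} Let $s_0\cdots s_\ell$ be a solution. By (a), choose a string $\pi$
of $\nu$ pads that takes $\bar\sigma$ to $0$ in mode $\idle_0$. For each
$i<\ell$, choose a string $\pi_i$ of $B-1$ pads, ending in $\flat_0$, such that
$s_i\pi_i$ takes $0$ to $0$ in mode $\guard$. This is possible by (a), since
$B-2\ge\nu$ and the step (\ref{step}) for the final pad is invertible. Put
\[
W=\diamond^{\nu+1}\,\pi\;s_0\pi_0\,s_1\pi_1\cdots
s_{\ell-1}\pi_{\ell-1}\,s_\ell\,\diamond .
\]
This consists of $\ell B+2\nu+3\le3\ell B$ marked words.

Suppose that $W$ occurs along a two-sided path in $G$. The labels of that path
form a concatenation of framed words emitted by slots and of single letters $1$.
Every framed word ends in $1$, and any $h$ consecutive zeros in it lie within its
first $h+1$ positions. Thus the pattern $0^h1$ occurs only in positions
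$2,\dots,h+2$ of an emitted word. It follows that each marked word of $W$ is
emitted by a slot, and that these slots are adjacent. They are all legal, since
an illegal slot emits a word beginning with $0$.

We follow their modes. A legal slot with word $\diamond$ has an idle mode,
whatever its incoming mode. So the first slot is idle, and by (b) the next $\nu$
slots bring the register to $\bar\sigma$. The slots of $\pi$ have mode $\idle_0$
and bring it to $0$. The slot of $s_0$ therefore has mode $\guard$ or a probe.

While the mode remains $\guard$, the register at each $s_i$ is $0$. If it remains
$\guard$ through $\pi_{\ell-1}$, then the only mode available for $s_\ell$ is
$\idle_0$, and that is the trap. Hence the path enters $\probe_*$ or
$\probe_{s_i}$ at some $s_i$ with $i<\ell$.

By (c), as long as the path stays in this probe $q$, its register at $s_{i+j}$ is
$\tau_q(j)$. If $q=\probe_*$, no mode is legal at $s_{i+1}$. If
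$q=\probe_{s_i}$, the path cannot return to $\idle_0$, because the values
$\tau_q(1),\dots,\tau_q(w)$ are distinct and $(s_i,s_{i+j},j)\notin\Phi$. It thus
meets a slot with no legal mode, at the final $\diamond$ at the latest. This is a
contradiction. $\Box$

\medskip
We can now pass from words to distortion.

\begin{theorem}
Given $\Sigma$ and $\epsilon>0$, there are a rational $\delta\le D(R)+\epsilon$
and constants $c,C>0$ with the following property. For all large $m$, with
$N=b^m$, and every puzzle $\Phi$ of width at most $cN$, one can construct in time
polynomial in $N$ two labellings $G^+,G$ of the de Bruijn graph of memory $m$
that differ on exactly one edge and satisfy
\begin{equation}
D(G^+)=\delta,\qquad
N^{-C\ell(\Phi)}\le D(G)-\delta\le N^{-c\ell(\Phi)} .
\label{gap}
\end{equation}
In particular, $D(G)=\delta$ if and only if $\Phi$ has no solution.
\label{core}
\end{theorem}

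{\it Proof.} Use the graphs above. The condition $w\le M$ holds if $c$ is small
enough. The field $K$, the element $\alpha$, and the tables of $e$ and $\tau_q$
can be found by exhaustive search in time polynomial in $N$. Lemma \ref{cover}
gives $D(G^+)=\delta$ and $d_G\ge d_0$, and it gives $D(G)=\delta$ if
$\ell=\infty$. Assume from now on that $\ell<\infty$.

For the lower bound, let $W^*$ consist of $4r$ copies of the word $W$ of Lemma
\ref{missing}. Its length $L$ is at most $12r^2\ell B$. We have $d_0(W^*)=0$,
while $d_G(W^*)\ge4r$ by (\ref{glue}).

Divide a source word $x$ into blocks of length $L$, and suppose that $j$ of them
equal $W^*$. Cut $x$ at both ends of these $j$ blocks. There are at most $2j$
cuts. Apply the left inequality of (\ref{glue}) to $G$ and the right inequality
to $G_0$, whose memory is $2r-1$. Since $d_G\ge d_0$ on the remaining pieces,
\[
d_G(x)-d_0(x)\ge4rj-2j(2r-1)\ge j .
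\]
A block equals $W^*$ with probability at least $Q^{-L}$. Therefore
\[
D(G)-\delta\ge Q^{-L}/L\ge(2Q)^{-12r^2\ell B},
\]
and (\ref{sizes}) gives the lower bound in (\ref{gap}).

For the upper bound, choose an optimal path in $G_0$ for $X=X_1\cdots X_n$, and
extend its sequence $z$ by zeros on both sides. Call a time $t$ {\it bad} if a
run of $\ell B$ adjacent marked slots has its first slot ending at $t$. Replace
every slot $c(q,y)$ that ends at a bad time by $c(q,y^\circ)$. This changes the
output only at bad times, and it leaves no run of $\ell B$ adjacent marked slots.
By Lemma \ref{cover},
\begin{equation}
d_G(X)\le d_0(X)+|\{1\le t\le n: t\mbox{ is bad}\}| .
\label{repair}
\end{equation}

Put $H=r\ell B$. Fix $t$ such that $J=\{t,\dots,t+H-1\}$ lies in
$\{1,\dots,n\}$, let $X_J$ be the source word on $J$, and put
\[
Z=|\{i\in J:X_i\ne1\}|-d_0(X_J).
\]
By (\ref{mean}) and (\ref{delta}), $EZ\ge(1-p(1)-\delta)H\ge3\eta H/4$.

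The cost of the optimal path on $J$ is at most $d_0(X_J)+4r$. Otherwise we could
improve it by substituting a best path for $X_J$, with its first and last $2r-1$
edges altered to make the connections. If $t$ is bad, the labels on $J$ are
marked words, and at most $2H/h$ of them differ from $1$. So if $t$ is bad, then
\[
Z\le2H/h+4r\le\eta H/2 .
\]

Changing one source letter changes $Z$ by at most $2$. For such a function of
$H$ independent variables, the bounded differences inequality \cite{McD} states
that $\Pr[Z\le EZ-a]\le\exp(-a^2/2H)$. Hence
\[
\Pr[t\mbox{ is bad}]\le\exp(-\eta^2r\ell B/32).
\]
This holds for all but at most $H$ of the times in (\ref{repair}). Take
expectations, divide by $n$, and let $n\to\infty$. By (\ref{sizes}), this gives
the upper bound in (\ref{gap}). $\Box$

\section{The Lower Bounds}

It remains to choose the puzzles. We use the standard encoding of computations by
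tiles \cite{vEB}. Our Turing machines have one tape and may be nondeterministic.
Without loss of generality, they accept by entering a halting state $q_+$ on a
move to the right.

\begin{lemma}
For each such machine there is a set $\Sigma$ with the following property. From
an input $v$ and an integer $w>\max(|v|,1)$, one can construct in time polynomial
in $w$ a puzzle $\Phi$ of width $w$ that has a solution if and only if the machine
can accept $v$ within $w-1$ tape cells. If $T$ is the least number of steps of
such a computation, then $T\le\ell(\Phi)\le Tw+1$.
\label{tiles}
\end{lemma}

{\it Proof.} Besides $\st$ and $\en$, the set $\Sigma$ contains the following
tiles, written as (top, bottom, left, right). Here $a$ ranges over tape letters,
$q$ ranges over machine states, and $\#$ is a new symbol.
\begin{description}
\item[Copying tiles:] $(a,a,\emptyset,\emptyset)$ and
$(\#,\#,\emptyset,\emptyset)$.
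\item[Head tiles:] $((q,a),a',\emptyset,(q',\rightarrow))$ for each instruction
$(q,a)\mapsto(q',a',\rightarrow)$, and $((q,a),a',(q',\leftarrow),\emptyset)$ for
each instruction $(q,a)\mapsto(q',a',\leftarrow)$.
\item[Receiving tiles:] $(a,(q,a),(q,\rightarrow),\emptyset)$ and
$(a,(q,a),\emptyset,(q,\leftarrow))$.
\end{description}
Write the initial configuration on $w-1$ cells and append $\#$. Let $\Phi$
consist of the triples that violate one of these requirements.
\begin{description}
\item[(1)] A tile at distance $j\le w$ after $\st$ has the $j$th entry of this
string as its top. If $j=1$, its left side is $\emptyset$.
\item[(2)] For tiles at distance $1$, the right side of the first is the left
side of the second.
\item[(3)] For tiles at distance $w$, the bottom of the first is the top of the
second.
\item[(4)] The symbol just before $\en$ is a tile with left side
$(q_+,\rightarrow)$.
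\end{description}
Split the tiles of a solution into rows of length $w$, the last possibly
incomplete. If the tops of a complete row spell a configuration followed by $\#$,
then the row has exactly one head tile. The side conditions place one receiving
tile next to it and allow no other. So the bottoms spell a successor
configuration followed by $\#$. By induction the rows follow a computation, and
by (4) the head tile of the last row makes an accepting move. Conversely, an
accepting computation of $T$ steps gives a solution with $T$ rows. $\Box$

\begin{theorem}
For every $\epsilon>0$ there is $c>0$ such that, for all large $m$, the de Bruijn
graph with $N=b^m$ vertices has a labelling $G$ with $D(G)\le D(R)+\epsilon$ and
the following properties.
\begin{description}
\item[(i)] In lowest terms, $D(G)$ has denominator at least $2^{2^{cN}}$.
\item[(ii)] Every Markov formula for $D(G)$ has size at least $2^{cN}$.
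\item[(iii)] Changing one label lowers $D(G)$ by a positive amount smaller than
$2^{-2^{cN}}$.
\end{description}
\label{digits}
\end{theorem}

{\it Proof.} Take a deterministic machine that, given a string of zeros between
two end markers, counts in binary in place until overflow and then accepts. Apply
Theorem \ref{core} to its set $\Sigma$, with $\epsilon/2$ in place of $\epsilon$,
and call the resulting constants $\delta$ and $c_1$. Take
$w=\lfloor c_1N\rfloor$ and an input with $w-3$ zeros. Lemma \ref{tiles} gives
$2^{w-3}\le\ell<\infty$, so
\[
0<D(G)-D(G^+)=D(G)-\delta\le N^{-c_12^{w-3}} .
\]
For large $m$ this gives $D(G)\le D(R)+\epsilon$.

We finish with Liouville's argument. Distinct fractions with denominators $u$ and
$u_0$ differ by at least $1/(uu_0)$. The denominator $u_0$ of $\delta$ does not
depend on $m$, so the denominator of $D(G)$ is at least $N^{c_12^{w-3}}/u_0$.
Statements (i) and (iii) follow for any $c<c_1$ and large $m$, and (ii) then
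follows from the same estimate and Lemma \ref{denom}. $\Box$

\medskip
By Lemma \ref{states} and Theorems \ref{upper} and \ref{digits}, three quantities
all have worst-case order $2^{\Theta(N)}$ over labelled de Bruijn graphs: the
number of Viterbi states, the least size of a Markov formula, and the number of
digits in the denominator of $D(G)$.

\begin{theorem}
Let labelled de Bruijn graphs be given by their tables of labels, and fix
$\epsilon,\gamma>0$.
\begin{description}
\item[(i)] There is a rational $\delta\le D(R)+\epsilon$ for which deciding
whether $D(G)=\delta$ is PSPACE-complete.
\item[(ii)] Deciding whether a given change of one label lowers $D(G)$ is
PSPACE-complete.
\item[(iii)] Computing $D(G)$ to within $2^{-N^\gamma}$ is NP-hard.
\end{description}
All three problems remain hard under the promise that $D(G)\le D(R)+\epsilon$.
\end{theorem}

{\it Proof.} Membership in PSPACE follows from Theorem \ref{upper}. For hardness,
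apply Theorem \ref{core} with $\epsilon/2$, and take $N$ large enough that
$N^{-c}\le\epsilon/2$. The promise then holds.

For (i) and (ii), fix a polynomial-space machine for a PSPACE-complete language.
Given $v$, take $w$ polynomial in $|v|$ and larger than the space bound, and take
$N=O(w)$ with $w\le cN$. By Lemma \ref{tiles} and Theorem \ref{core}, we have
$D(G)>D(G^+)=\delta$ if $v$ is accepted, and $D(G)=D(G^+)=\delta$ otherwise. Since
PSPACE is closed under complement, both problems are PSPACE-hard.

For (iii), use a nondeterministic polynomial-time machine for satisfiability. The
puzzle for a formula $v$ has $\ell=\infty$ if $v$ is unsatisfiable. Otherwise it
has $\ell\le f(|v|)$, for a fixed polynomial $f$. Choose $N$, polynomial in $|v|$,
with $w\le cN$ and $Cf(|v|)\log_2N+2\le N^\gamma$. By (\ref{gap}), $D(G)-\delta$
is zero in the first case and at least $4\cdot2^{-N^\gamma}$ in the second. An
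approximation to within $2^{-N^\gamma}$ distinguishes the two. $\Box$

\medskip
Coarse approximation, by contrast, is easy. By (\ref{mean}) and the bounded
differences inequality, one run of the Viterbi algorithm on
$O(m/\theta+1/\theta^2)$ random letters estimates $D(G)$ to within $\theta$ with
probability at least $2/3$. Simulation thus gives $O(\log N)$ bits of accuracy in
polynomial time, while $N^\gamma$ bits are NP-hard to obtain.

\section{Example: two cycles}

We close by showing that Lemma \ref{states} does not extend to general graphs.
Lemma 1 of \cite{KL} bounds each component of a reduced vector by the least $k$
such that all ordered pairs of vertices are joined by paths of length $k$.
Wielandt's inequality $k\le(N-1)^2+1$ then gives $|{\cal S}_G|\le N^{2N}$ for
$N\ge2$. The following graphs have $|{\cal S}_G|\ge N^{(1-o(1))N}$, so the
exponent can be improved by at most a factor of $2+o(1)$.

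Join two directed cycles, of coprime lengths $a$ and $\kappa$, at one vertex $o$.
The graph is strongly connected and aperiodic, with $N=a+\kappa-1$ vertices. On
the first cycle, the step leaving $o$ is a single edge labelled $0$, and every
other step is a pair of parallel edges labelled $0$ and $1$. On the second cycle
all labels are $1$, and every step except the one leaving $o$ is doubled. Two
edges leave each vertex. For $R>1$, repeat every edge $2^{R-1}$ times.

Choose any $t_1,\dots,t_{a-1}\in\{0,\dots,\kappa-1\}$, and put $t_0=0$. Take a
word $x$ over $\{0,1\}$, of length divisible by $a$, with exactly $t_j$ ones at
times congruent to $j$ modulo $a$. Arrange that its first $\kappa$ letters are
zero and that its ones are more than $\kappa$ apart.

Consider the route that stays on the first cycle and leaves $o$ at times congruent
to $j$. With the best choice of parallel edges it costs $t_j$. No other path to
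its final vertex costs less. Indeed, a path that goes once around the second cycle
pays at least $\kappa-1\ge t_j$. A path that only starts on the second cycle joins
this route before the first $1$ of $x$, and so pays at least $t_j$.

Since $t_0=0$, the reduced vector of $x$ has the components $t_0,\dots,t_{a-1}$ on
the first cycle, in a fixed order. Hence
\[
|{\cal S}_G|\ge\kappa^{a-1}=\kappa^{N-\kappa}.
\]
For large $N$ there are at least two primes between $N/\ln N$ and $2N/\ln N$, and
at most one of them divides $N+1$. Take $\kappa$ to be one that does not, and put
$a=N+1-\kappa$. Then $a$ and $\kappa$ are coprime, and
$|{\cal S}_G|\ge N^{(1-o(1))N}$.

\end{document}
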